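# Minimizing Convex Finite Sums with $n+d$ Subgradients per Digit, and the Optimal Cost of Numerical Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction separates the number $n$ of examples from the condition number, and conjugate gradient methods replace the condition number by the dimension $d$. We show that both effects can be obtained together for arbitrary Lipschitz convex losses, once function values are counted separately from subgradients. A deterministic method reaches accuracy $\varepsilon$ with $O((n+d)\log(2d/\varepsilon))$ component subgradients and $O(nd\log(2d/\varepsilon))$ component values. With numerical gradients, it uses $O(d(n+d)\log(2d/\varepsilon))$ values in total, against $\tilde O(nd^2)$ for earlier high-accuracy methods. We prove lower bounds for all randomized algorithms, which show that the value complexity is $\tilde\Theta(d\min\{\varepsilon^{-2},n+d\})$ for every $n$ and $d$. We also determine the high-accuracy complexity for every sparsity pattern, up to one logarithm.

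## I. Introduction

Training a convex learning model amounts to solving

$$\min_{\|x\|\le 1} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,\tag{1}$$

where $f_i$ is the loss on the $i$-th example. We allow $f_i$ to depend only on a known set $S_i$ of $d_i$ coordinates, and we write $N=\sum_i d_i$. The problem is *dense* if every $d_i$ equals $d$.

For smooth and strongly convex losses, SAG [2] and SVRG [3] converge linearly by reusing old component gradients. Allen-Zhu [4] obtained $O(n+\sqrt{n\kappa})$ gradients per digit of accuracy, where $\kappa$ is the condition number. Woodworth and Srebro [5] proved a corresponding lower bound in high dimension. Accelerated derivative-free versions [6], [7] also require smoothness.

Jin, Zhang, Huang and Geng [1] combined SVRG with conjugate directions and a line search. Their method, CGVR, is meant to need only a few passes and no tuning. Its analysis assumes smoothness and a uniform contraction of the gradient estimates. Its experiments go further: they include the hinge loss, and every gradient is computed by central differences. A gradient then costs $2d$ values, so one can afford to inspect many components in order to decide which one to differentiate. This raises the question of how few gradients, and how few values in total, suffice to solve (1).

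Without smoothness, two kinds of bounds are known. Shamir [8] showed that $O(d/\varepsilon^2)$ values suffice. At high accuracy, a cutting-plane method [9] uses $\tilde O(nd)$ component subgradients, and the methods of Protasov [10] and of Lee, Sidford and Vempala [11] use $\tilde O(nd^2)$ component values.

The closest work to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [12]. They maintain inner and outer approximations of each component and use $\tilde O(N)$ subgradients. Ghadiri et al. [13] extended that approach to weighted query costs. For dense problems the count remains $\tilde O(nd)$.

We also keep two approximations of each component, an idea that we take from [12]. Our method rests on an asymmetry between them. A subgradient gives a cutting plane for the primal problem, which has about $n+d$ variables in epigraph form. A function value alone gives a cutting plane for the dual problem, which has about $N$ variables. We show that one value query always identifies a useful cut on one of the two sides, so subgradients are charged only to the smaller problem.

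Define

$$W=\sum_{i=1}^n d_i+\sum_{l=1}^d\ \max_{i:\,l\in S_i}d_i .\tag{2}$$

In the dense case, $W=d(n+d)$. We make three **contributions**.

(1) We solve (1) with $O((n+d)\log(2d/\varepsilon))$ subgradients and $O(N\log(2d/\varepsilon))$ values. A polynomial-time version has the same counts up to logarithms.

(2) We solve (1) with $O(W\log(2d/\varepsilon))$ values and no subgradients. For every sparsity pattern, $W/8$ values are necessary at inverse-polynomial accuracy.

(3) For dense problems, we determine the value complexity at every accuracy, up to logarithms. We also show that linear growth in $\log(1/\varepsilon)$ is necessary.

**Table I.** Query counts for (1), with logarithms omitted.

| Method | Subgradients | Values only | Values only, dense |
|---|---|---|---|
| Cutting planes [9], [11] | $nd$ | $Nd$ | $nd^2$ |
| Dong et al. [12], with [11] | $N$ | $\sum_i d_i^2$ | $nd^2$ |
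| This paper | $n+d$, plus $N$ values | $W$ (optimal) | $nd+d^2$ (optimal) |

For a single function, nearly quadratic lower bounds were announced in 2026. To our recollection, Kerger [14] treated deterministic methods, and later work treated randomized methods through the posterior of a random maximum of linear functions. We claim no priority for the case $n=1$ or for that technique, and our proofs do not use those results.

Section II reviews the two families of methods that we combine. Section III gives the algorithm and its analysis, Section IV proves the lower bounds, and Section V concludes. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. Variance Reduction and Cutting Planes

### A. Variance Reduction

SVRG and CGVR use the estimate $\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x)$, where $\tilde x$ is a snapshot. In effect, they hold an affine model of every component and query a component to correct its model. Smoothness makes the correction small near the solution. At a kink, it can stay large however close $x$ is to $\tilde x$. We therefore keep a piecewise affine model of each component, as in multicut methods [15], and measure its error by function values.

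### B. Cutting-Plane Methods

The center-of-gravity method queries the centroid of a set known to contain the solution. By Grünbaum's inequality [16], each cut removes a constant fraction of the volume. We use centroids of exponential densities, as in [12], [17].

For the polynomial-time version we use Vaidya's method [9] in the following form. It proposes points in the box $[-4,4]^p$, using polynomially many arithmetic operations. Suppose that each proposal is answered by a halfspace whose interior excludes it. Then after $O(p\log(2p/s))$ proposals, the intersection of the box and the halfspaces contains no ball of radius $s\in(0,1)$.

## III. The Primal–Dual Centroid Method

### A. Framework of the Algorithm

Let $B$ and $B_i$ be the unit balls of $\mathbb R^d$ and $\mathbb R^{S_i}$, and let $A=\prod_iB_i$. Vectors are restricted or padded with zeros as needed. Write $f^*$ for the optimal value of (1), and let $0<\varepsilon\le1$.

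**Assumption 1.** Each $f_i$ is convex and $1$-Lipschitz on $\mathbb R^{S_i}$. The sets $S_i$ are nonempty and cover all coordinates.

Other radii and Lipschitz constants follow by scaling. Our algorithms query only points of norm at most $2$, so the Lipschitz bound is needed only there. This covers all four losses tested in [1].

**Assumption 2.** A value of $f_i$ costs $1$. A subgradient of $f_i$, together with the value, costs $w_i\in[1,d]$.

We round each $w_i$ up to a power of two, which at most doubles the costs.

*Models.* We maintain a convex function $\ell_i\le f_i$ on $B_i$, which is a maximum of affine functions. We also maintain

$$q_i(a)=\max_y\{\langle a,y\rangle-f_i(y)\},\qquad u_i(x)=\max_{a\in B_i}\{\langle a,x\rangle-q_i(a)\},$$

where $y$ ranges over a stored list of evaluated points of $B_i$. Choosing $a\in\partial f_i(x)$ shows that $u_i\ge f_i$. Put

$$L=\min_B\sum_i\ell_i,\qquad U=\min_B\sum_iu_i,\qquad V_0(a)=\sum_iq_i(a_i)+\Big\|\sum_ia_i\Big\| .$$

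The model inequalities and the minimax theorem give

$$L\le nf^*\le U=-\min_AV_0 .\tag{3}$$

A minimizer of $\sum_iu_i$ over $B$ therefore has error at most $(U-L)/n$.

*Blocks.* We group the models into blocks $b$. Each block has a domain $\Omega_b$, a weight $\omega_b$ and a convex function $V_b$.

- The dual block has domain $A$, weight $1$ and function $V_0$.
- Each price $w$ that occurs has a primal block. Its domain is the unit ball on the coordinates $T_w=\bigcup_{i:w_i=w}S_i$, its weight is $w$, and its function is $\sum_{i:w_i=w}\ell_i$.

The primal blocks must agree on common coordinates, so we define

$$Z=\{((x_{T_w})_w,a):x\in B,\ a\in A\}.$$

By (3), $\min_Z\sum_bV_b=L-U\le0$. Set

$$D=\sum_b\omega_b\dim\Omega_b,\qquad \Gamma=D+3\sum_iw_i .$$

*Centroids.* Let $\mu_b$ be the uniform probability measure on $\Omega_b$. For a temperature $\tau>0$ and multipliers $\theta=(\theta_b)$, define

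$$\Psi_\tau(\theta)=-\sum_b\tau\omega_b\log\int\exp\Big(-\frac{V_b(y)-\langle\theta_b,y\rangle}{\tau\omega_b}\Big)\,d\mu_b(y)+\min_{z\in Z}\langle\theta,z\rangle .\tag{4}$$

This function is concave. It tends to $-\infty$ as $\|\theta\|\to\infty$, because $0$ lies in $Z$ and in the interior of every $\Omega_b$.

Take a maximizer $\theta$. Let $\pi_b$ be the probability measure proportional to the integrand of block $b$, and let $\bar z_b$ be its mean. The gradient of the sum in (4) is $-\bar z$, so optimality gives

$$\bar z\in\arg\min_{z\in Z}\langle\theta,z\rangle .\tag{5}$$

In particular, $\bar z=((m_{T_w})_w,\bar a)$ for some $m\in B$ and $\bar a\in A$. We define the *gap* of component $i$ as

$$\gamma_i=\langle\bar a_i,m\rangle-\mathbb E\ell_i-\mathbb Eq_i ,$$

where each expectation uses the measure of the relevant block. The gaps can be computed without any query.

**Algorithm 1: Primal–dual centroid method**

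1. Query every $f_i(0)$. Set $\ell_i\equiv f_i(0)-1$, $q_i\equiv-f_i(0)$ and $\tau=1$.
2. Maximize (4), and compute $m$, $\bar a$ and the gaps.
3. If some $i$ has $\gamma_i\ge3\tau w_i$, query $f_i(m)$, make one of the following cuts, and go to step 2.
   - *Dual cut.* If $\langle\bar a_i,m\rangle-f_i(m)\ge\mathbb Eq_i+\tau$, set $q_i\leftarrow\max\{q_i,\langle\cdot,m\rangle-f_i(m)\}$.
   - *Primal cut.* Otherwise, obtain an affine $\varphi\le f_i$ on $B_i$ with $\varphi(m)\ge f_i(m)-\tau$. Set $\ell_i\leftarrow\max\{\ell_i,\varphi\}$.
4. If $\tau\Gamma>n\varepsilon$, halve $\tau$ and go to step 2.
5. Return a minimizer of $\sum_iu_i$ over $B$.

One subgradient at $m$ supplies $\varphi$. No other step uses a subgradient.

### B. Convergence Analysis

We need three lemmas. The first is a standard estimate for exponential densities; see [17] for the linear case. The second extends Grünbaum's inequality by an argument from reliability theory [18]. The third follows the random-shift idea of [11].

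**Lemma 1.** Let $V$ be continuous and convex on a convex body $\Omega\subset\mathbb R^p$, and let $\pi\propto e^{-V/t}$ on $\Omega$. Then $\mathbb E_\pi V\le\min V+pt$.

*Proof.* Assume that $\min V=V(0)=0$. For $0<s<1$, convexity gives

$$\int_\Omega e^{-V/t}\ge\int_{s\Omega}e^{-V/t}\ge s^p\int_\Omega e^{-sV/t}.$$

Thus $\mathbb Ee^{(1-s)V/t}\le s^{-p}$. Apply Jensen's inequality and let $s\to1$. ∎

**Lemma 2.** Let $\pi$ be a log-concave probability measure on a convex body. Let $\psi$ be continuous and concave, with $\mathbb E\psi\ge t>0$. Then $\mathbb Ee^{-\psi_+/t}\le e^{-1/4}$.

*Proof.* By Prékopa's theorem, $G(s)=\pi(\psi\ge s)$ is log-concave. Since $\pi(G(\psi)\le u)\le u$ for all $u\in[0,1]$, we have $\mathbb E\log G(\psi)\ge-1$. Jensen's inequality gives $G(t)\ge G(\mathbb E\psi)\ge e^{-1}$. Hence

$$\mathbb Ee^{-\psi_+/t}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.\qquad∎$$

Central differences at a fixed point need not approximate a subgradient. For $\max\{x_1,x_2,x_3\}$ at the origin, they return $(\frac12,\frac12,\frac12)$ for every step size. A small random shift repairs this, and the result can be certified.

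**Lemma 3.** Let $m\in B_i$ and $0<\eta\le1$. With at most $6d_i$ values in expectation, one can find a $2$-Lipschitz affine $\varphi\le f_i$ on $B_i$ such that $\varphi(m)\ge f_i(m)-\eta$.

*Proof.* Put $b=\eta/(4\sqrt{d_i})$ and $h=b\eta/(12d_i)$. Draw $y$ uniformly from $m+[-b,b]^{S_i}$. With $e_l$ the coordinate vectors, compute

$$\hat g_l=\frac{f_i(y+he_l)-f_i(y-he_l)}{2h},\qquad s_l=\frac{f_i(y+he_l)-2f_i(y)+f_i(y-he_l)}{h}\ge0 .$$

Let $s=\sum_ls_l$. Each coordinate of any $g\in\partial f_i(y)$ lies between the backward and forward difference quotients. Hence $\|g-\hat g\|\le s/2$.

The slope of $f_i$ along a line varies by at most $2$. The integral of $s_l$ over $y_l\in\mathbb R$ is therefore at most $2h$, which gives $\mathbb Es\le d_ih/b=\eta/12$. Repeat the draw until $s\le\eta/6$. This takes at most two trials in expectation, each with $2d_i+1$ values.

Set $\varphi(x)=f_i(y)+\langle\hat g,x-y\rangle-2s$. Since $\|x-y\|\le9/4$ on $B_i$, we have $\varphi\le f_i$ there. Finally,

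$$\varphi(m)\ge f_i(m)-2\|m-y\|-3s\ge f_i(m)-\eta .\qquad∎$$

We can now prove the main upper bounds.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 returns $x\in B$ with $f(x)-f^*\le\varepsilon$. Its total cost is

$$O\Big(\Big[N+\sum_iw_i+\sum_{l=1}^d\max_{i:\,l\in S_i}w_i\Big]\log\frac{2d}\varepsilon\Big).\tag{6}$$

*Proof.* We follow the potential $\Phi=\tau^{-1}\max_\theta\Psi_\tau(\theta)$.

*Step 1: a cut in block $b$ raises $\Phi$ by at least $\omega_b/4$.* Split the gap as

$$\gamma_i=\big[\langle\bar a_i,m\rangle-f_i(m)-\mathbb Eq_i\big]+\big[f_i(m)-\mathbb E\ell_i\big].$$

In a dual cut, the concave function $\psi=\langle\cdot,m\rangle-f_i(m)-q_i$ has mean at least $\tau$. In a primal cut, the second bracket is at least $2\tau w_i$. The concave function $\psi=\varphi-\ell_i$ then has mean at least $\tau w_i$.

In both cases $V_b$ increases by $\psi_+$. By Lemma 2, $\Psi_\tau$ increases by at least $\tau\omega_b/4$ at the old maximizer.

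*Step 2: small gaps certify accuracy.* Suppose that step 3 of the algorithm finds no index. Since $\|m\|\le1$,

$$\mathbb E\Big\|\sum_ia_i\Big\|\ge-\Big\langle\sum_i\bar a_i,m\Big\rangle .$$

Consequently,

$$\sum_b\mathbb EV_b\ge-\sum_i\gamma_i\ge-3\tau\sum_iw_i .$$

At the current maximizer $\theta$, define

$$\Psi_0=\sum_b\min_{\Omega_b}\big(V_b-\langle\theta_b,\cdot\rangle\big)+\min_{z\in Z}\langle\theta,z\rangle .$$

By Lemma 1 and (5),

$$L-U=\min_Z\sum_bV_b\ \ge\ \Psi_0\ \ge\ \sum_b\mathbb EV_b-\tau D\ \ge\ -\tau\Gamma .\tag{7}$$

The algorithm stops only when $\tau\Gamma\le n\varepsilon$, so its output is $\varepsilon$-optimal.

*Step 3: halving $\tau$ lowers $\Phi$ by at most $\Gamma$.* Apply the inequality $\int e^{-2V/t}\le e^{-\min V/t}\int e^{-V/t}$ to each block, with $V=V_b-\langle\theta_b,\cdot\rangle$ and $t=\tau\omega_b$. This gives $2\Psi_{\tau/2}(\theta)\ge\Psi_\tau(\theta)+\Psi_0$. Divide by $\tau$ and use (7).

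*Step 4: the range of $\Phi$.* Initially, the choice $\theta=0$ gives $\Phi\ge-n$.

At all times, $\ell_i\le f_i(0)+1$ and $q_i\le2-f_i(0)$ on $B_i$. Hence $\sum_b\max V_b\le4n$. Choose $z\in Z$ with $\sum_bV_b(z_b)\le0$.

Restrict the integral of block $b$ to $(1-\tau)z_b+\tau\Omega_b$. This set has measure $\tau^{\dim\Omega_b}$ and centroid $(1-\tau)z_b$. By Jensen's inequality and convexity, the block contributes at most

$$(1-\tau)V_b(z_b)+\tau\max V_b-(1-\tau)\langle\theta_b,z_b\rangle+\tau\omega_b\dim\Omega_b\,\log(1/\tau)$$

to (4). The last term of (4) is at most $(1-\tau)\langle\theta,z\rangle$, because $(1-\tau)z\in Z$. Adding these bounds yields

$$\Phi\le4n+D\log(1/\tau).$$

*Step 5: counting.* Since $\Gamma\ge3n$, the temperature never falls below $n\varepsilon/(2\Gamma)$. Steps 1, 3 and 4 show that the total weight of all cuts is

$$O\Big(\Gamma\log\frac{2\Gamma}{n\varepsilon}\Big).$$

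A cut of weight $\omega_b$ costs at most $2\omega_b$, and initialization costs $n$. Because the prices are powers of two,

$$\sum_ww|T_w|\le2\sum_l\max_{i:\,l\in S_i}w_i .$$

Thus $\Gamma$ is at most a constant times the bracket in (6), and $\Gamma/n=O(d^2)$. ∎

**Theorem 2.** Under Assumption 1, an $\varepsilon$-optimal point can be found in either of the following ways.

(a) Deterministically, with $O((n+d)\log(2d/\varepsilon))$ subgradients and $O(N\log(2d/\varepsilon))$ values.

(b) With $O(W\log(2d/\varepsilon))$ values in expectation and no subgradients.

*Proof.* For (a), give every component the price $w=\max\{1,N/(n+d)\}$. The bracket in (6) is $N+w(n+d)$. This is both $O(N)$ and $O(w(n+d))$, which gives the two counts.

For (b), take $w_i=d_i$ and make the primal cuts by Lemma 3 with $\eta=\tau$. The bound on the total weight of the cuts holds on every run. The conditional expected cost of each cut is at most a constant times its weight. ∎

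### C. A Polynomial-Time Version

Algorithm 1 uses exact integrals, as the classical center-of-gravity method does. The same choice between two cuts can instead drive two ordinary cutting-plane methods.

**Theorem 3.** Let $\Lambda=\log^2(2nd/\varepsilon)$. An $\varepsilon$-optimal point can be found with $\mathrm{poly}(n,d,\log(1/\varepsilon))$ arithmetic operations, $O(N\Lambda)$ values and $O((n+d)\Lambda)$ subgradients. Each subgradient may be replaced by one application of Lemma 3. For dense problems, this gives $O(d(n+d)\Lambda)$ values in expectation.

*Proof.* Normalize so that $f_i(0)=0$, initialize the models as before, and put $\eta=\varepsilon/16$. For a level $\lambda\in[-n,n]$, consider the sets

$$P=\Big\{(x,t):x\in B,\ t_i\ge\ell_i(x),\ \sum_it_i\le\lambda-n\eta\Big\}\subset\mathbb R^{d+n},$$

$$P'=\Big\{(a,s):a\in A,\ s_i\ge q_i(a_i),\ \sum_is_i+\Big\|\sum_ia_i\Big\|\le-\lambda\Big\}\subset\mathbb R^{N+n}.$$

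Both sets shrink as the models improve. Run one copy of Vaidya's method for each. A proposal outside its set is separated without a query.

If both proposals lie in their sets, then $\sum_i(\langle a_i,x\rangle-t_i-s_i)\ge n\eta$. Choose $i$ whose term is at least $\eta$, and query $f_i(x)$.

- If $\langle a_i,x\rangle-f_i(x)\ge s_i$, add the dual cut at $x$. It answers the proposal $(a,s)$.
- Otherwise $f_i(x)\ge t_i+\eta$. Add a primal cut with $\varphi(x)\ge f_i(x)-\eta$. It answers the proposal $(x,t)$.

Stop when one copy certifies that its set contains no ball of radius $r=\varepsilon/100$ inside the box.

Suppose that $L\le\lambda-n\varepsilon/8$, and let $x$ attain $L$. Then $P$ contains the ball of radius $r$ around $((1-r)x,(\ell_i(x)+5r)_i)$. Likewise, suppose that $U\ge\lambda+n\varepsilon/8$, and let $a$ minimize $V_0$. Then $P'$ contains the ball of radius $r$ around $((1-r)a,(q_i(a_i)+3r)_i)$. Both balls lie in the box. The run therefore proves that $L>\lambda-n\varepsilon/8$ or that $U<\lambda+n\varepsilon/8$.

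Bisect on $\lambda$, keeping the models between runs. After $O(\log(2/\varepsilon))$ runs, $U-L\le n\varepsilon/2$. Each run makes $O((n+d)\log(2nd/\varepsilon))$ primal cuts and $O(N\log(2nd/\varepsilon))$ dual cuts. Finally, minimize the explicit function $\sum_iu_i$ to accuracy $n\varepsilon/2$ by the ellipsoid method. ∎

## IV. Lower Bounds

In this section a value costs $1$ and a subgradient of $f_i$ costs $d_i$. Queries may be made anywhere in $\mathbb R^d$, and answers are exact. Let $Q(\varepsilon)$ be the least budget with which a randomized algorithm finds an $\varepsilon$-optimal point, with probability at least $2/3$, on every instance with the given sets $S_i$.

### A. Description of the Hard Instances

Choose a nonempty set $R$ of coordinates and pairwise disjoint sets $Y_i\subset S_i\setminus R$. For a point $z\in\mathbb R^d$, write $x=z_R$ and $y_i=z_{Y_i}$. Put

$$R_i=R\cap S_i,\qquad k_i=|Y_i|+1,\qquad k=\max_ik_i,\qquad M=\sum_ik_i,\qquad K=\sum_ik_i|R_i| .$$

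Let $g_{ij}\in\mathbb R^{R_i}$, for $1\le j\le k_i$, be independent standard Gaussian vectors, which we call *rows*. They have $K$ entries in total. Let $v=\sum_{i,j}g_{ij}$.

Choose simplex vertices $e_{ij}\in\mathbb R^{Y_i}$ with $\langle e_{ij},e_{ij'}\rangle=\mathbf 1_{j=j'}-1/k_i$. For $\sigma>0$, define

$$p_i(z)=\max_j\{\sigma k_i\langle g_{ij},x\rangle+\langle e_{ij},y_i\rangle\}.$$

Averaging the pieces gives

$$p_i(z)\ge\sigma\Big\langle\sum_jg_{ij},x\Big\rangle,\qquad\text{with equality at } y_i=-\sigma k_i\sum_j\langle g_{ij},x\rangle e_{ij}.\tag{8}$$

Thus a query sees only one row, while the optimum depends on the sum of all rows.

Let $n_l$ be the number of sets $S_i$ containing coordinate $l$. Let $h(t)=t^2/2$ for $t\le1$ and $h(t)=t-1/2$ otherwise. Define

$$H_i(x)=h\Big(\big(\textstyle\sum_{l\in R_i}x_l^2/n_l\big)^{1/2}\Big),$$

so that $\sum_iH_i(x)=\|x\|^2/2$ on the unit ball. For a large absolute constant $C_0$, set

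$$\sigma=\frac{\min_l\sqrt{n_l/n}}{C_0k\sqrt{d\log(3M)}},\qquad\lambda=C_0\sigma\sqrt K .$$

The components are

$$f_i(z)=\tfrac18\big[p_i(z)+\lambda H_i(x)+(\|z_{S_i}\|-1)_+\big].\tag{9}$$

Let $x^*=-v/(C_0\sqrt K)$. Complete it to a point $z^*$ by (8), setting unused coordinates to zero. Let $\mathcal G$ be the event that $\|z^*\|\le1/2$ and that $\sigma k_i\|g_{ij}\|\le1$ for every row.

For large $C_0$ we have $\Pr(\mathcal G)\ge0.95$, by Markov's inequality and the following three estimates.

- We have $\mathbb E\|x^*\|^2=C_0^{-2}$.
- We have $\mathbb E\max_{i,j}\|g_{ij}\|^2\le Cd\log(3M)$.
- We have $\|y^*\|\le\sigma k\|G\|\,\|x^*\|$, where the matrix $G$ consists of the rows of components with $k_i\ge2$. There are at most $2d$ such rows, so $\mathbb E\|G\|\le3\sqrt d$.

We draw the instance conditionally on $\mathcal G$. Since $K\le nkd$, each $\lambda H_i$ is $1$-Lipschitz, and so each $f_i$ is $\frac12$-Lipschitz. By (8), $z^*$ minimizes $f$ over $\mathbb R^d$, and

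$$f(z)-f^*\ge\frac\lambda{16n}\|x-x^*\|^2\qquad\text{for }z\in B.\tag{10}$$

The subgradient oracle uses the first maximal piece of $p_i$.

### B. The Cost of Locating the Minimizer

We use the Carbery–Wright inequality [19] in degree two. If $X$ is log-concave and $q$ is a nonzero quadratic polynomial, then $\Pr(|q(X)|\le\delta^2\,\mathbb E|q(X)|)\le C\delta$.

**Lemma 4.** Suppose that an algorithm with budget $T\le K/2$ lists at most $J$ points. For every $\delta>0$, the probability that some listed point satisfies $\|x-x^*\|\le\delta k^{-2T/K}$ is at most $0.06+CJ\delta$.

*Proof.* Fix the algorithm's random choices, and first omit the conditioning on $\mathcal G$. Strengthen the oracle so that a query to $f_i$ reveals the first maximal index $j$. A value query also reveals $\langle g_{ij},x\rangle$, and a subgradient query reveals $g_{ij}$. These data determine the original answers. At most $T$ linear measurements are made in total.

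Consider a reference experiment in which $j$ is instead drawn uniformly from $\{1,\dots,k_i\}$, and the same measurement of $g_{ij}$ is revealed. On impossible transcripts, let the algorithm stop. Given the transcript $\mathcal H$, the rows in this experiment are independent standard Gaussians on affine subspaces. Call their joint law $\nu_0$. Its dimension $p$ is at least $K-T\ge K/2$.

Let $\mathcal E$ be the event that every drawn index is the true first maximal index, and put $\alpha=\nu_0(\mathcal E)$. The transcript determines the value of each drawn piece. Hence $\mathcal E$ is an intersection of convex conditions, each involving a single row.

The true joint law of the rows and the transcript is the reference law restricted to $\mathcal E$ and multiplied by $\prod_tk_{i_t}$. Here $i_t$ is the component in query $t$, so the multiplier depends only on $\mathcal H$ and is at most $k^T$. There are two consequences.

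- The true posterior is $\nu=\nu_0(\cdot\mid\mathcal E)$. It is log-concave, its rows are independent, and $\mathrm{KL}(\nu\|\nu_0)=\log(1/\alpha)$.
- In the true experiment, $\mathbb E[1/\alpha]\le k^T$. Therefore $\log(1/\alpha)\le T\log k+3$, except with probability $e^{-3}$.

Write $\operatorname{tr}\operatorname{Cov}(\nu)=ps$. An isotropic Gaussian maximizes entropy for a given total variance, so

$$\mathrm{KL}(\nu\|\nu_0)\ge\tfrac p2(s-1-\log s).$$

Outside the exceptional event, this gives $s\ge e^{-7}k^{-4T/K}$. Independence of the rows then yields

$$\operatorname{tr}\operatorname{Cov}(x^*\mid\mathcal H)=\frac{ps}{C_0^2K}\ge c\,k^{-4T/K}.$$

For each listed point, apply the Carbery–Wright inequality under $\nu$ to $\|x-x^*\|^2$. A union bound gives probability at most $e^{-3}+CJ\delta$. Conditioning on $\mathcal G$ multiplies this by at most $1/0.95$. ∎

### C. Optimality

**Theorem 4.** The following bounds hold, and the upper bounds use values only.

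(a) For every family $(S_i)$ and every $\varepsilon\le c(nd)^{-4}$,

$$W/8\le Q(\varepsilon)\le CW\log(2d/\varepsilon).$$

(b) For dense problems and every $\varepsilon\le c$,

$$\frac{c}{\log^2(2d/\varepsilon)}\le\frac{Q(\varepsilon)}{d\min\{\varepsilon^{-2},\,n+d\}}\le C\log(2d/\varepsilon).$$

(c) For dense problems and every $\varepsilon\le(2nd)^{-C}$,

$$Q(\varepsilon)\ge c\,d(n+d)\,\frac{\log(1/\varepsilon)}{\log(2nd)} .$$

*Proof.* The upper bounds follow from Theorem 2(b), the $O(d/\varepsilon^2)$ bound of [8], and Markov's inequality.

*(a)* Assign each coordinate to a largest set $S_i$ containing it. If component $i$ receives $o_i$ coordinates, then $W=\sum_id_i(1+o_i)$.

Put each coordinate into $R$ independently with probability $1/2$. Let $Y_i$ consist of the coordinates assigned to $i$ that lie outside $R$. Since $o_i\le d_i$,

$$\mathbb EK=\sum_i\Big(\frac{d_i}2+\frac{o_i(d_i-1)}4\Big)\ge\frac W4 .$$

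Fix a choice with $K\ge W/4$. Apply Lemma 4 with $T=K/2$, $J=1$ and a small constant $\delta$. By (10), the error is at least $c\lambda/(nk^2)$ with probability at least $8/9$. Since $k\le d+1$ and $M\le n+d\le4K$, this error is at least $c(nd)^{-4}$.

*(b)* Take $|R|=\lceil d/2\rceil$. Use $n'\le n$ components, all with $k_i=k$, where $n'(k-1)\le\lfloor d/2\rfloor$. Then $M=n'k$ and $K\ge Md/2$.

For every $M_0\in[1,n+d]$, we can arrange that $M_0/3\le M\le M_0$. If $M_0\le n$, take $k=1$ and $n'=\lfloor M_0\rfloor$. Otherwise take $n'=n$ and the largest admissible $k\le M_0/n$.

Apply Lemma 4 with $T=K/(2\log(3k))$, so that $k^{-2T/K}\ge1/e$. With probability at least $8/9$, the error is at least

$$c\lambda/n'\ge c/\sqrt{M\log(3M)} .$$

To obtain exactly $n$ components, repeat each one $\lfloor n/n'\rfloor$ times and add zero functions. This reduces the error by a factor of at most two. The claim follows by taking

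$$M_0=\min\Big\{n+d,\ \frac{c}{\varepsilon^2\log(1/\varepsilon)}\Big\}.$$

*(c)* We hide a second instance near the minimizer of the first, and repeat. Use the parameters of (b) with $M_0=n+d$, so that $K\ge d(n+d)/6$.

Let $\zeta=c/(kK)\le1/2$, and call $z$ a *hit* if $\|x-x^*\|\le\zeta$. Run an algorithm until its next query would exceed the budget $K/2$. List its queries, together with that next query or its output. Lemma 4, with $J\le2K$, shows the following for small $c$.

> $(\ast)$ With probability at least $8/9$, the algorithm produces no hit, as a query or an output, until it has spent more than $K/2$.

Define the affine functions

$$\chi_i(z)=\tfrac18\Big[\sigma\Big\langle\sum_jg_{ij},x\Big\rangle+\lambda H_i(x^*)+\lambda\langle\nabla H_i(x^*),x-x^*\rangle\Big].$$

Each $\chi_i$ is a minorant of $f_i$ that touches it at $z^*$, and is therefore $\frac12$-Lipschitz. Their average is the constant $f^*$. Put $\rho=\lambda\zeta^2/(160n)$, so that $(2nd)^{-C}\le\rho\le1/640$. Since $H_i(x)=\|x\|^2/(2n)$ on the unit ball,

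$$f_i(z)-\chi_i(z)\ge10\rho+\tfrac18(\|z\|-1)_+\qquad\text{if $z$ is not a hit.}\tag{11}$$

Call an instance $(f_i')$ *admissible* if its components are convex and $1$-Lipschitz, $|f_i'(0)|\le1$, and its average $f'$ has a global minimizer in $B$. Given such an instance, define

$$F_i(z)=\max\Big\{f_i(z),\ \chi_i(z)+4\rho+\rho^2f_i'\Big(\frac{z-z^*}\rho\Big)\Big\}.$$

Let $F$ be the average of the $F_i$. This construction has two properties.

First, the second term attains the maximum whenever $\|z-z^*\|\le\rho$. Hence $F$ has a global minimizer in that ball, the instance $(F_i)$ is admissible, and

$$F(z)-\min F\ge\rho^2\Big[f'\Big(\frac{z-z^*}\rho\Big)-\min f'\Big]\qquad\text{for all }z.\tag{12}$$

Second, the second term is at most $\chi_i(z)+7\rho+\rho(\|z\|-1)_+$. By (11), a query that is not a hit sees only $f_i$. Such a point has error at least $5\rho$, because $\min F\le f^*+5\rho$.

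Starting from the zero instance, apply this construction

$$\ell=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(1/\rho)}\Big\rfloor$$

times with independent draws. By (12) and the second property, an $\varepsilon$-optimal output is a hit at every level, in the coordinates of that level.

Process the levels from the outside inward, and reveal each level completely at its first hit. Every later query can then be simulated by at most one query of the same type to the next level. Thus $(\ast)$ applies to each level, conditionally on the past.

The expected number of levels passed at cost at most $K/2$ is therefore at most $\ell/9$. An algorithm with budget $\ell K/4$ must pass at least $\ell/2$ levels that cheaply in order to succeed. By Markov's inequality, it succeeds with probability at most $2/9$. ∎

With $k=1$, the dense instances (9) are linear functions plus a common quadratic on $B$. They already require $\Omega(nd)$ values at inverse-polynomial accuracy. For $n\ge d$, arbitrary nonsmooth convex losses therefore cost only a logarithmic factor more than these simple ones.

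## V. Conclusions

Every Lipschitz convex finite sum can be minimized with $O(n+d)$ component subgradients per digit of accuracy, provided that function values are available to select them. No smoothness, strong convexity or step size is needed. When gradients are computed numerically, as in [1], the total cost is optimal up to logarithms at high accuracy, for every sparsity pattern. For dense data with $n\ge d$, it equals the cost of $O(\log(2d/\varepsilon))$ numerical gradients of the full objective.

These results concern queries. The polynomial-time version stores all its cuts, and we make no claim about its practical speed. We also do not claim that $N$ values per digit are optimal when a subgradient is as cheap as a value. In the dense value model at high accuracy, a factor of $\log(2nd)$ remains between Theorem 2(b) and Theorem 4(c).

## References

[1] X.-B. Jin, X.-Y. Zhang, K. Huang, G.-G. Geng, Stochastic conjugate gradient algorithm with variance reduction, arXiv:1710.09979.

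[2] N. Le Roux, M. Schmidt, F. Bach, A stochastic gradient method with an exponential convergence rate for finite training sets, NIPS, 2012.

[3] R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NIPS, 2013.

[4] Z. Allen-Zhu, Katyusha: the first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res. 18 (2018).

[5] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NIPS, 2016, arXiv:1605.08003.

[6] Y. Chen, A. Orvieto, A. Lucchi, An accelerated DFO algorithm for finite-sum convex functions, ICML, 2020.

[7] ZO-AIVR: zeroth-order accelerated incremental variance reduction for composite finite-sum optimization, arXiv:2612.50096.

[8] O. Shamir, An optimal algorithm for bandit and zero-order convex optimization with two-point feedback, J. Mach. Learn. Res. 18 (2017).

[9] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Program. 73 (1996).

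[10] V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, Math. Notes 59 (1996).

[11] Y. T. Lee, A. Sidford, S. Vempala, Efficient convex optimization with membership oracles, COLT, 2018, arXiv:1706.07357.

[12] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, NeurIPS, 2022, arXiv:2208.03811.

[13] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye, Improving the bit complexity of communication for distributed convex optimization, STOC, 2024.

[14] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization, preprint, 2026 (cited from memory).

[15] J. R. Birge, F. V. Louveaux, A multicut algorithm for two-stage stochastic linear programs, European J. Oper. Res. 34 (1988).

[16] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960).

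[17] A. T. Kalai, S. Vempala, Simulated annealing for convex optimization, Math. Oper. Res. 31 (2006).

[18] R. E. Barlow, F. Proschan, Mathematical Theory of Reliability, Wiley, 1965.

[19] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001).
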